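# MULTI-PERIOD MEAN-VARIANCE PORTFOLIO SELECTION WITH INDEPENDENT RETURNS: A DIRECT DERIVATION

Claude

*Autonomous unpublished manuscript*

**Abstract**

Li and Ng obtained the optimal policy and the efficient frontier for multi-period mean-variance portfolio selection by embedding the problem in a family of control problems solved by dynamic programming. This paper proves their result without an auxiliary problem, a multiplier or a Bellman equation. After one change of the decision variable, the first two moments of terminal wealth under any policy of finite variance are, up to constants, a linear form and a squared norm. The solution and its uniqueness follow by completing a square. The assumptions are those of Li and Ng: unconstrained trading, returns independent across periods with positive definite second-moment matrices, and the nonvanishing of a constant by which their formulas divide. A riskless asset is not required.

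**Key Words:** Multi-period portfolio selection, mean-variance efficient frontier, moment recursion, completion of squares.

## 1 Introduction

An investor in the model of Markowitz [10] weighs expected wealth against its variance. For a single period, Merton [11] gave the efficient frontier in closed form. Li and Ng [9] did the same for several periods with independent returns, and also found the optimal policy. Because the variance is not separable over time, they embedded the problem in a family of linear-quadratic problems. They solved that family by dynamic programming, computed the moments of the resulting wealth, and then selected the right member of the family.

Several other derivations are known. Bäuerle and Rieder [3] use a Lagrangian and an auxiliary quadratic problem. Cui, Li and Li [6], Pham and Wei [12] and Bäuerle and Jaśkiewicz [2] avoid the auxiliary problem, in markets with a riskless asset, by applying dynamic programming to a state that includes the mean or the law of wealth. A geometric line of work starts from Hansen and Richard [7]. Leippold, Trojani and Vanini [8] decompose the optimal policies into orthogonal basis strategies. Černý [4] gives a very short computation of the frontier for independent, identically distributed returns, using two portfolios obtained by dynamic programming. Černý, Czichowsky and Kallsen [5] derive the frontier from quadratic hedging in semimartingale markets.

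This paper shows that, in the model of [9], the dynamic optimization step can be omitted altogether. Li and Ng use two scalar recursions, their (46) and (48), to evaluate the policies that dynamic programming has produced. In a suitable variable, recursions of the same form hold for *every* policy of finite variance. They then determine the attainable means and variances by themselves, and only a quadratic problem in one real variable remains. The proof needs no value function, no guessed solution, no comparison between the solution sets of two problems, and no existence theorem for projections.

The ingredients are classical. Subtracting a linear feedback to remove a cross term is the completion of squares of linear-quadratic control; see Åström [1]. The orthogonal splitting in the proof of Theorem 2 is the idea of [7], and its multi-period forms in [8] and [4] are the closest earlier work. The contribution here is to perform that splitting on the policies themselves, in explicit coordinates supplied by the two recursions. No result of the cited papers is used in the proofs.

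Section 2 describes the model. Section 3 states the solution and Section 4 proves it. Section 5 treats a riskless asset, and Section 6 treats utility functions of mean and variance. Examples are given in Section 7 and conclusions in Section 8.

## 2 The Market and the Mean-Variance Problems

There are $n+1$ securities and $T$ periods. The returns in period $t=0,\dots,T-1$ form a square-integrable vector $\mathbf e_t=[e_t^0,\dots,e_t^n]'$. The information available at time $t$ is $\mathcal F_t$, where $\mathcal F_0\subset\dots\subset\mathcal F_T$. The vector $\mathbf e_t$ is $\mathcal F_{t+1}$-measurable and independent of $\mathcal F_t$. When $\mathcal F_t$ is generated by past returns, this is the independence assumption of [9]. As in [9], it is also assumed throughout that

$$E(\mathbf e_t\mathbf e_t')\ \text{ is positive definite for every } t. \tag{1}$$

A *policy* is a sequence of $\mathcal F_t$-measurable vectors $\mathbf u_t\in\mathbb R^n$, the amounts held in securities $1,\dots,n$. The rest of the wealth is held in security 0. Starting from a constant $x_0$, wealth evolves by

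$$x_{t+1}=e_t^0x_t+\mathbf P_t'\mathbf u_t,\qquad \mathbf P_t=[e_t^1-e_t^0,\dots,e_t^n-e_t^0]'. \tag{2}$$

A policy is *admissible* if $x_T$ has finite variance. Policies that agree almost surely are identified. The three problems, posed over admissible policies, are

$$
\begin{aligned}
(P1(\sigma)):&\quad \max E(x_T)\quad\text{s.t. } Var(x_T)\le\sigma,\\
(P2(\epsilon)):&\quad \min Var(x_T)\quad\text{s.t. } E(x_T)\ge\epsilon,\\
(E(w)):&\quad \max E(x_T)-w\,Var(x_T).
\end{aligned}
$$

One policy *dominates* another if its mean is no smaller and its variance no larger, with at least one inequality strict. An admissible policy is *efficient* if none dominates it.

Li and Ng consider policies that are functions of current wealth. The optimal policies found below are of that kind, so the results hold for their smaller class as well.

## 3 Statement of the Analytical Solution

Let $M_t=E(\mathbf P_t\mathbf P_t')$. This matrix is positive definite by (1), since for $\mathbf y\ne0$ the variable $\mathbf P_t'\mathbf y$ is a nontrivial combination of the returns. Put

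$$\mathbf K_t=M_t^{-1}E(e_t^0\mathbf P_t),\qquad R_t=e_t^0-\mathbf P_t'\mathbf K_t .$$

Thus $R_t$ is the residual from regressing $e_t^0$ on $\mathbf P_t$, and

$$E(R_t\mathbf P_t)=0. \tag{3}$$

The one-period constants of [9], whose superscripts are labels, are

$$
\begin{aligned}
B_t&=E(\mathbf P_t')M_t^{-1}E(\mathbf P_t),\\
A_t^1&=E(e_t^0)-E(\mathbf P_t')\mathbf K_t=E(R_t),\\
A_t^2&=E((e_t^0)^2)-E(e_t^0\mathbf P_t')\mathbf K_t=E(R_t^2).
\end{aligned} \tag{4}
$$

The last equality uses (3). The coefficients of $R_t$ as a combination of the returns sum to one, so $A_t^2>0$ by (1). With empty products equal to one, define

$$\alpha_t=\prod_{k=t+1}^{T-1}A_k^1,\qquad \beta_t=\prod_{k=t+1}^{T-1}A_k^2,\qquad \mathbf h_t=\frac{\alpha_t}{\beta_t}M_t^{-1}E(\mathbf P_t), \tag{5}$$

$$\mu=\prod_{t=0}^{T-1}A_t^1,\qquad \tau=\prod_{t=0}^{T-1}A_t^2,\qquad \nu=\frac12\sum_{t=0}^{T-1}\frac{\alpha_t^2}{\beta_t}B_t, \tag{6}$$

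$$a=\frac\nu2-\nu^2,\qquad b=\frac{\mu\nu}{a},\qquad c=\tau-\mu^2-ab^2,\qquad m=(\mu+b\nu)x_0. \tag{7}$$

The constants $\mu,\tau,\nu,a,b,c$ are those of [9]. The definition of $b$ requires $a\ne0$, which is assumed tacitly there. Proposition 1 below deals with $a=0$.

For real $\gamma$, let $\pi(\gamma)$ be the feedback policy

$$\mathbf u_t=-\mathbf K_tx_t+\frac\gamma2\,\mathbf h_t,\qquad t=0,\dots,T-1. \tag{8}$$

**Theorem 1** (Li and Ng) *In the market of Section 2, suppose $a\neq0$. Then $a>0$ and $\nu>0$, and the following hold.*

*(i) For $w>0$, the unique solution of $(E(w))$ is $\pi(\gamma)$ with*
$$\gamma=bx_0+\frac{\nu}{2wa}. \tag{9}$$

*(ii) Problem $(P1(\sigma))$ is feasible if and only if $\sigma\ge cx_0^2$. Its unique solution is then $\pi(\gamma)$ with*
$$\gamma=bx_0+\sqrt{(\sigma-cx_0^2)/a}. \tag{10}$$

*(iii) For every $\epsilon$, the unique solution of $(P2(\epsilon))$ is $\pi(\gamma)$ with*
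$$\gamma=bx_0+\max\{0,(\epsilon-m)/\nu\}. \tag{11}$$

*(iv) The efficient policies are exactly the $\pi(\gamma)$ with $\gamma\ge bx_0$. The efficient frontier is*
$$Var(x_T)=\frac a{\nu^2}\,[E(x_T)-m]^2+cx_0^2,\qquad E(x_T)\ge m. \tag{12}$$

For $\sigma>cx_0^2$ and $\epsilon>m$, formulas (10) and (11) are (9) with

$$w=\frac{\nu}{2\sqrt{a(\sigma-cx_0^2)}}\qquad\text{and}\qquad w=\frac{\nu^2}{2a(\epsilon-m)},$$

respectively. Theorem 1 therefore contains all of formulas (22)–(27) of [9]. It will be read off from the following identity.

**Theorem 2** *In the market of Section 2, suppose $a\ne0$. Then $\nu>0$. Given an admissible policy, define $\gamma$ by $E(x_T)=\mu x_0+\nu\gamma$, and put $\mathbf z_t=\mathbf u_t+\mathbf K_tx_t-\frac\gamma2\mathbf h_t$. Then*

$$Var(x_T)=a(\gamma-bx_0)^2+cx_0^2+D,\qquad D=\sum_{t=0}^{T-1}\beta_tE(\mathbf z_t'M_t\mathbf z_t). \tag{13}$$

*Here $D\ge0$, with equality exactly when the policy is $\pi(\gamma)$. For every real $\gamma$, the policy $\pi(\gamma)$ is admissible and has mean $\mu x_0+\nu\gamma$.*

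## 4 Direct Derivation of the Solution

Take as the decision variable $\mathbf v_t=\mathbf u_t+\mathbf K_tx_t$. Then (2) becomes

$$x_{t+1}=R_tx_t+\mathbf P_t'\mathbf v_t. \tag{14}$$

Every sequence $v=(\mathbf v_t)$ of $\mathcal F_t$-measurable vectors comes from exactly one policy: (14) determines the wealth, and then $\mathbf u_t=\mathbf v_t-\mathbf K_tx_t$. On the square-integrable sequences, define the inner product

$$\langle v,y\rangle=\sum_{t=0}^{T-1}\beta_tE(\mathbf v_t'M_t\mathbf y_t),\qquad \|v\|^2=\langle v,v\rangle .$$

Write $h=(\mathbf h_t)$. Since $\beta_tM_t\mathbf h_t=\alpha_tE(\mathbf P_t)$,

$$\langle h,v\rangle=\sum_{t=0}^{T-1}\alpha_tE(\mathbf P_t')E(\mathbf v_t),\qquad\text{and in particular}\quad\|h\|^2=2\nu. \tag{15}$$

**Lemma 1** *A policy is admissible if and only if $v$ is square-integrable. In that case*

$$E(x_T)=\mu x_0+\langle h,v\rangle,\qquad E(x_T^2)=\tau x_0^2+\|v\|^2. \tag{16}$$

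**Proof** The pair $(x_t,\mathbf v_t)$ is independent of $\mathbf e_t$. Square (14) and integrate over $\mathbf e_t$ first. The cross term vanishes by (3), leaving

$$E(x_{t+1}^2)=A_t^2E(x_t^2)+E(\mathbf v_t'M_t\mathbf v_t).$$

The integrand $x_{t+1}^2$ is nonnegative, so this holds in $[0,\infty]$ for every policy. Iterating gives the second formula in (16). Since $\beta_t>0$ and $M_t$ is positive definite, its right side is finite exactly when $v$ is square-integrable. In that case every $x_t$ is square-integrable, and (14) gives

$$E(x_{t+1})=A_t^1E(x_t)+E(\mathbf P_t')E(\mathbf v_t).$$

Iterating and using (15) gives the first formula. Q.E.D.

**Proof of Theorem 2** We have $2\nu=\|h\|^2\ge0$, and $\nu\ne0$ because $a\ne0$. By (16), the definition of $\gamma$ says that $\langle h,v\rangle=\nu\gamma$. Hence

$$D=\Big\|v-\frac\gamma2h\Big\|^2=\|v\|^2-\frac\nu2\gamma^2 .$$

Substituting in (16),

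$$Var(x_T)=\tau x_0^2+\frac\nu2\gamma^2-(\mu x_0+\nu\gamma)^2+D. \tag{17}$$

The right side is $a\gamma^2-2\mu\nu x_0\gamma+(\tau-\mu^2)x_0^2+D$, which is (13) by (7). Finally, $D=0$ means $v=\frac\gamma2h$, which is the policy $\pi(\gamma)$. For any real $\gamma$ this $v$ is square-integrable and satisfies $\langle h,v\rangle=\nu\gamma$. Q.E.D.

**Proof of Theorem 1** Put $d=\gamma-bx_0$. By Theorem 2, every admissible policy satisfies

$$E(x_T)=m+\nu d,\qquad Var(x_T)=cx_0^2+ad^2+D,$$

and each real $d$ is attained with $D=0$ by exactly one policy, $\pi(bx_0+d)$. Variances are nonnegative and $a\neq0$, so $a>0$.

(i) The objective is a constant plus $\nu d-wad^2-wD$. It is maximal exactly when $D=0$ and $d=\nu/(2wa)$.

(ii) The task is to maximize $d$ subject to $ad^2+D\le\sigma-cx_0^2$. This is feasible exactly when $\sigma\ge cx_0^2$, and the maximum requires $D=0$ and $d=\sqrt{(\sigma-cx_0^2)/a}$.

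(iii) The task is to minimize $ad^2+D$ subject to $d\ge(\epsilon-m)/\nu$. The minimum requires $D=0$ and $d=\max\{0,(\epsilon-m)/\nu\}$.

(iv) A policy with $D>0$ or $d<0$ is dominated by $\pi(bx_0+|d|)$. If $D=0$ and $d\ge0$, any other policy with at least the same mean has a larger $d$ or a positive $D$, and hence a larger variance. Eliminating $d$ gives (12). Q.E.D.

This completes the proof of the main result. The next proposition, which was not needed for it, shows that the condition $a\neq0$ excludes only markets with no trade-off between mean and variance.

**Proposition 1** *In the market of Section 2, $a=0$ exactly when $\nu=0$ or $\nu=\frac12$.*

*(i) $\nu=0$ if and only if all admissible policies have the same mean. Then $\pi(0)$ is the only efficient policy.*

*(ii) $\nu=\frac12$ if and only if some policy turns the initial wealth $0$ into the sure terminal wealth $1$. Then, for every $x_0$, the minimum variance $\tau x_0^2$ is attained at every mean, and no policy is efficient.*

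**Proof** The first sentence follows from $a=\nu(\frac12-\nu)$.

(i) By (15), $\nu=0$ means $h=0$. By (16), this says that the mean does not depend on $v$. The variance is then $(\tau-\mu^2)x_0^2+\|v\|^2$, which is minimal only at $v=0$.

(ii) For $x_0=0$, (16) gives $E[(1-x_T)^2]=1-2\nu+\|v-h\|^2$. The minimum of this expression is $1-2\nu$, which proves the equivalence. Formula (17) used only $\nu>0$. For $\nu=\frac12$ it reads $Var(x_T)=(\tau-\mu^2)x_0^2-\mu x_0\gamma+D$. This is nonnegative for every $\pi(\gamma)$, so $\mu x_0=0$. Thus $Var(x_T)=\tau x_0^2+D$, while the mean $\gamma/2$ of $\pi(\gamma)$ is arbitrary. Q.E.D.

## 5 Markets with One Riskless Asset

Suppose that $e_t^0=s_t$ is constant for each $t$. Then

$$\mathbf K_t=s_tM_t^{-1}E(\mathbf P_t),\qquad A_t^1=s_t(1-B_t),\qquad A_t^2=s_t^2(1-B_t).$$

Since $A_t^2>0$, we have $s_t\ne0$ and $0\le B_t<1$. Put $S=\prod_ts_t$ and $Q=\prod_t(1-B_t)$. The sum defining $\nu$ telescopes:

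$$2\nu=\sum_{t=0}^{T-1}B_t\prod_{k=t+1}^{T-1}(1-B_k)=1-Q .$$

Hence $a=Q(1-Q)/4$, which is nonzero exactly when $E(\mathbf P_t)\ne0$ for some $t$. Under that condition,

$$\mu=SQ,\qquad\tau=S^2Q,\qquad b=2S,\qquad c=0,\qquad m=Sx_0 .$$

By Theorem 1, the solution of $(E(w))$ for $w>0$ is

$$\mathbf u_t=\left[\Big(Sx_0+\frac1{2wQ}\Big)\prod_{k=t+1}^{T-1}\frac1{s_k}-s_tx_t\right]M_t^{-1}E(\mathbf P_t),$$

and the efficient frontier is

$$Var(x_T)=\frac Q{1-Q}\,[E(x_T)-Sx_0]^2,\qquad E(x_T)\ge Sx_0 .$$

The solutions of $(P1(\sigma))$ and $(P2(\epsilon))$ follow in the same way from (10) and (11).

## 6 Maximizing a Utility Function of Mean and Variance

Li and Ng also maximize $U(E(x_T),Var(x_T))$. Theorem 2 reduces this problem to one variable. Write $U_E$ and $U_V$ for the partial derivatives of $U$.

**Theorem 3** *In the market of Section 2, suppose $a\ne0$, and let $U$ be strictly decreasing in the variance. The optimal policies are exactly the $\pi(\gamma^*)$ for which $\gamma^*$ maximizes*

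$$f(\gamma)=U\big(\mu x_0+\nu\gamma,\ a(\gamma-bx_0)^2+cx_0^2\big)$$

*over the real line. Suppose further that $U$ is differentiable at such an optimum, with $U_E>0$ and $U_V<0$. Then $\pi(\gamma^*)$ solves $(E(w^*))$ for $w^*=-U_V/U_E$, and*

$$\gamma^*=2E(x_T)+1/w^*. \tag{18}$$

**Proof** Replacing an admissible policy by the $\pi(\gamma)$ with the same mean lowers the variance by $D$. This raises $U$ unless the two policies coincide, and the first assertion follows. The condition $f'(\gamma^*)=0$ reads $\nu=2w^*a(\gamma^*-bx_0)$, which is (9). By (7), $2a(\gamma^*-bx_0)=\nu(\gamma^*-2E(x_T))$, and this gives (18). Q.E.D.

The embedding of [9] can now be recovered as a consequence. For $w>0$, Lemma 1 gives

$$E(\lambda x_T-wx_T^2)=\text{constant}-w\Big\|v-\frac\lambda{2w}h\Big\|^2 .$$

So the auxiliary problem of maximizing the left side has the unique solution $\pi(\lambda/w)$. With $\lambda^*=w^*\gamma^*$, equation (18) becomes the condition $\lambda^*=1+2w^*E(x_T)$ of [9].

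## 7 Illustrative Examples

**Example 1** *Let $n=1$, $T=2$ and $x_0=1$. In each period, $e_t^0$ equals $\frac12$ or $\frac32$ with equal probability. Independently, $P_t$ equals $\frac12$ with probability $\frac34$ and $-\frac12$ otherwise.*

Here $M_t=B_t=\frac14$, $K_t=1$, $A_t^1=\frac34$ and $A_t^2=1$. Hence $h=(\frac34,1)$, $\mu=\frac9{16}$, $\tau=1$ and $\nu=\frac{25}{128}$. The efficient frontier is

$$Var(x_2)=\tfrac{39}{25}\big[E(x_2)-\tfrac{12}{13}\big]^2+\tfrac{25}{52},\qquad E(x_2)\ge\tfrac{12}{13}.$$

Holding only security 0 gives mean $1$ and variance $\frac9{16}$. The frontier variance at that mean is $\frac{49}{100}$. Theorem 2 accounts for the difference: $\gamma=\frac{56}{25}$, $z_0=\frac4{25}$ and $z_1=e_0^0-\frac{28}{25}$, so

$$D=\tfrac14\big(\tfrac{16}{625}+\tfrac14+\tfrac9{625}\big)=\tfrac{29}{400}=\tfrac9{16}-\tfrac{49}{100}.$$

**Example 2** *Let $n=T=1$, let $e_0^0$ be square-integrable and nonconstant, and let $e_0^1=e_0^0+1$.*

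The two returns are linearly independent, so (1) holds. However, $P_0=1$, which gives $B_0=1$, $\nu=\frac12$ and $a=0$. The condition $a\ne0$ therefore does not follow from (1). This market falls under Proposition 1(ii).

## 8 Conclusions

For unconstrained trading with independent returns, under (1) and $a\ne0$, the solution of Li and Ng has been derived from one substitution, two scalar recursions and a completed square. The same computation proves uniqueness among all adapted policies of finite variance. It also gives the exact excess variance of any such policy over the minimum at its mean. Independence is what makes the coefficients of the recursions deterministic. A subject for further study is how much of this brevity survives when returns are serially dependent.

## References

[1] Åström, K. J. (1970): *Introduction to Stochastic Control Theory*. New York: Academic Press.

[2] Bäuerle, N. and A. Jaśkiewicz (2023): "Time-consistency in the mean-variance problem: A new perspective," arXiv:2301.11218.

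[3] Bäuerle, N. and U. Rieder (2011): *Markov Decision Processes with Applications to Finance*, Section 4.6. Heidelberg: Springer.

[4] Černý, A. (2020): "The Hansen ratio in mean-variance portfolio theory," arXiv:2007.15980.

[5] Černý, A., C. Czichowsky and J. Kallsen (2024): "Numeraire-invariant quadratic hedging and mean-variance portfolio allocation," *Mathematics of Operations Research*, **49**, 752-781.

[6] Cui, X., X. Li and D. Li (2013): "Unified framework of mean-field formulations for optimal multi-period mean-variance portfolio selection," arXiv:1303.1064.

[7] Hansen, L. P. and S. F. Richard (1987): "The role of conditioning information in deducing testable restrictions implied by dynamic asset pricing models," *Econometrica*, **55**, 587-613.

[8] Leippold, M., F. Trojani and P. Vanini (2004): "A geometric approach to multiperiod mean variance optimization of assets and liabilities," *Journal of Economic Dynamics and Control*, **28**, 1079-1113.

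[9] Li, D. and W.-L. Ng (2000): "Optimal dynamic portfolio selection: Multiperiod mean-variance formulation," *Mathematical Finance*, **10**, 387-406. Equation numbers refer to the version dated July 14, 1998.

[10] Markowitz, H. M. (1952): "Portfolio selection," *Journal of Finance*, **7**, 77-91.

[11] Merton, R. C. (1972): "An analytic derivation of the efficient portfolio frontier," *Journal of Financial and Quantitative Analysis*, **7**, 1851-1872.

[12] Pham, H. and X. Wei (2015): "Discrete time McKean-Vlasov control problem: A dynamic programming approach," arXiv:1511.09273.
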